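# Stability of $\ell_1$ minimisation without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

P. Wojtaszczyk [22] constructed a class of random $n\times N$ matrices $\Phi$ for which $\ell_1$ minimisation $\Delta_1$ obeys

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|_2+k^{-1/2}\sigma_k^1(x)\big).\tag{1}$$

This result and its later extensions rest on independent columns. We replace independence by two deterministic conditions: the restricted isometry property of order $k\sim n/\log(N/n)$, and a smallest singular value of order $\sqrt{N/n}$. Any two such matrices, joined by a fixed rotation and $2n$ random signs, satisfy (1) for all $x$ and $r$ with high probability. If $\log(N/n)\le n^{1/2-\eta}$, a single such matrix, unmodified, satisfies (1) for all $x$ and all $r$ outside a set of directions of measure $3e^{-ck}$. The best previous bound under these conditions is larger by $\sqrt{\log(N/n)}$. If $\log(N/n)\le n^{1/3-\eta}$, random column signs make $\Delta_1$ instance optimal in probability. An example shows that the exceptional set is unavoidable and that the exponent $1/2$ is sharp.

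## 1 General setting

A signal $x\in\mathbb R^N$ is measured by an $n\times N$ matrix $\Phi$ with columns $\phi_j$. We receive $y=\Phi x+r$, where the size of the error $r$ is unknown, and we decode by

$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\Phi z=y\}.$$

All our statements apply to every minimiser. We write $\sigma_k^p(x)$ for the $\ell_p$ distance from $x$ to the $k$-sparse vectors. Throughout, $k\le n\le N$ and

$$L=\log(eN/k).$$

**Definition 1.1** *We say that $\Phi$ has RIP$(k,\delta)$ when $\big|\|\Phi x\|_2-\|x\|_2\big|\le\delta\|x\|_2$ for all $k$-sparse $x$.*

By a theorem of E. Candès [4], RIP$(2k,1/6)$ implies

$$\|\Delta_1(\Phi x)-x\|_2\le Ck^{-1/2}\sigma_k^1(x)\quad\text{for all }x.\tag{2}$$

The maximal range of $k$ is $kL\sim n$. It is attained with high probability by *standard* matrices, whose entries are i.i.d. symmetric subgaussian variables of variance $1/n$, see [2].

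Following A. Cohen, W. Dahmen and R. DeVore [5], a decoder is *instance optimal in probability* for a random matrix if it recovers each fixed $x$ from $\Phi x$, with high probability, to Euclidean accuracy $C\sigma_k^2(x)$.

If one may change the decoder, then (1) follows from RIP alone. This is achieved by the modified algorithm of [22] and by the square-root LASSO, see [16]. For $\Delta_1$ itself more is needed, and this is our subject.

## 2 Stability of $\ell_1$ minimisation

We denote by $\mathcal B_p$ the unit ball of $\ell_p$, by $\mathcal S$ the Euclidean unit sphere and by $g$ a standard Gaussian vector. For matrices, $\|T\|$ is the operator norm, and $\|T\|_{HS}$ and $\langle S,T\rangle$ are the Hilbert–Schmidt norm and inner product. A *random sign matrix* is diagonal with independent symmetric $\pm1$ entries.

Let $V$ be the convex hull of the $k$-sparse unit vectors in $\mathbb R^N$. Cutting a vector into blocks of $k$ entries in order of decreasing modulus gives

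$$V\subset\mathcal B_2\cap\sqrt k\,\mathcal B_1\subset2V.\tag{3}$$

For $\Phi$ of rank $n$, let $\|\cdot\|_K$ be the norm on $\mathbb R^n$ with unit ball $K=\Phi(V)$. Its dual norm is

$$h(y)=\max_{\#I=k}\Big(\sum_{j\in I}\langle y,\phi_j\rangle^2\Big)^{1/2}.$$

If $\Phi$ has RIP$(2k,1/6)$, then for all $x$ and $r$

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|_K+k^{-1/2}\sigma_k^1(x)\big).\tag{4}$$

This is the argument of [23]: write $r=\Phi u$ with $u\in\|r\|_KV$, apply (2) to $x+u$, and use (3).

**Definition 2.1** ([23]) *We say that $\Phi$ has LQ$(\mu,k)$ when $\Phi(\mathcal B_1)\supset\mu k^{-1/2}\mathcal B_2$.*

Wojtaszczyk [23] proved that RIP and LQ give (1), and that Gaussian matrices have both. For general standard matrices one must replace $\|r\|_2$ by $\max(\|r\|_2,\sqrt L\|r\|_\infty)$, which still yields instance optimality in probability [14, 6]. The main construction of [22] restores the Euclidean norm. It is the matrix $(\Phi_1,U\Phi_2)$, where $\Phi_1,\Phi_2$ are independent standard matrices and $U$ is an orthogonal matrix satisfying B. S. Kashin's inequality [10]

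$$\|u\|_1+\|Uu\|_1\ge c\sqrt n\,\|u\|_2.\tag{5}$$

Later work covered Weibull entries [7], heavy-tailed entries [11], and i.i.d. columns under minimal assumptions [9]. For Gaussian matrices with Gaussian errors, sharp asymptotics are known [21, 13].

For a fixed matrix, the best result we know is that of S. Brugiapaglia and B. Adcock [3, Theorem 1.4 and Proposition 4.1], see also [24]. If $\Phi$ has RIP and smallest singular value at least $c\sqrt{N/n}$, then (1) holds with $\|r\|_2$ multiplied by $\sqrt{n/k}$. In the maximal range this factor is of order $\sqrt L$. We work under the same hypotheses.

**Definition 2.2** *Let $0<\alpha\le1$. We call $\Phi$ $(\alpha,k)$-regular when $\|\Phi x\|_2\le2\|x\|_2$ for all $k$-sparse $x$, and*

$$\|\Phi^*y\|_2^2\ge\alpha^2\frac{N}{kL}\|y\|_2^2\quad\text{for all }y\in\mathbb R^n.\tag{6}$$

For orthogonal rows of length $\sqrt{N/n}$, condition (6) says only that $kL\ge\alpha^2n$. Since $h(y)^2\ge(k/N)\|\Phi^*y\|_2^2$, a regular matrix satisfies

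$$\alpha L^{-1/2}\mathcal B_2\subset K\subset2\mathcal B_2.\tag{7}$$

When $N\ge Cn$ and $kL$ is a small multiple of $n$, the following matrices are regular and have RIP with high probability:

- standard matrices composed with any fixed orthogonal change of basis [2];
- normalised matrices with independent isotropic subgaussian rows of constant length [19, Theorems 5.58 and 5.65];
- the fast transforms of N. Ailon and H. Rauhut [1], in the range treated there.

In general their columns are dependent.

**Definition 2.3** *An orthogonal $n\times n$ matrix is $(\kappa,\rho)$-Kashin when all its submatrices with at most $\kappa n$ rows and at most $\kappa n$ columns have norm at most $\rho$.*

Inequality (5) implies this for some $\kappa>0$ and $\rho<1$. Indeed, a submatrix of larger norm gives a unit vector $u$ with $\|u\|_1+\|Uu\|_1\le(2\sqrt\kappa+\sqrt{1-\rho^2})\sqrt n$. Moreover, for every $\rho>0$ there is $\kappa>0$ such that most orthogonal matrices are $(\kappa,\rho)$-Kashin. This follows from concentration on the sphere and a net argument, cf. [15].

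**Theorem 2.4** *Given $\alpha,\kappa\in(0,1]$ and $\rho\in(0,1)$, there are $\mu,c,C>0$ with the following property. Let $n\ge CL$, let $\Phi_1,\Phi_2$ be any $(\alpha,k)$-regular $n\times N$ matrices, let $U$ be $(\kappa,\rho)$-Kashin, and let $D_1,D_2$ be independent random sign matrices. Then with probability at least $1-8e^{-cn}$ the matrix*

$$\Gamma=(D_1\Phi_1,\;UD_2\Phi_2)$$

*has LQ$(\mu,k)$. If in addition $\Phi_1,\Phi_2$ have RIP$(2k,1/12)$, $\rho\le1/100$ and $kL\le10^{-6}\kappa n$, then with the same probability $\Gamma$ satisfies (1) for all $x\in\mathbb R^{2N}$ and $r\in\mathbb R^n$.*

Row signs do not change the law of a standard matrix. So, once $N/n$ and $n/L$ exceed a constant, this contains the LQ theorem of [22], with $2n$ random signs in place of $2nN$ independent entries.

Our main result leaves the matrix untouched. Call a random vector $\xi$ *subgaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|_2^2/2}$ for all $u$. In the next two theorems $p>1$ is arbitrary and $C$ depends only on $\alpha$ and $p$.

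**Theorem 2.5** *Let $\Phi$ be $(\alpha,k)$-regular and have RIP$(2k,1/6)$. Let $r=T\xi$, where $T$ is any matrix with $n$ rows and $\xi$ is subgaussian, and let $t>0$. With probability at least $1-2e^{-t^2}$, simultaneously for all $x$,*

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\Big(\|T\|_{HS}+(L^p+t\sqrt L)\|T\|+k^{-1/2}\sigma_k^1(x)\Big).\tag{8}$$

*If $L^{2p}\le n$, then (1) holds for all $x$ and all $r$ whose direction lies outside a subset of $\mathcal S$ of normalised measure at most $3e^{-n/(4L)}$.*

**Theorem 2.6** *Let $\Phi$ be as in Theorem 2.5, let $L^{2p}\le k$, and let $D$ be a random sign matrix. For each $x$, with probability at least $1-2e^{-k}$, the decoder $\Delta_1$ associated with $\Phi D$ satisfies*

$$\|\Delta_1(\Phi Dx+r)-x\|_2\le C\big(\sigma_k^2(x)+\|r\|_K\big)\quad\text{for all }r.$$

With $r=0$ this extends, in the stated range, the instance optimality theorem of [6] from standard matrices to all regular RIP matrices. The idea of randomising the column signs of a RIP matrix is taken from F. Krahmer and R. Ward [12], who obtained Johnson–Lindenstrauss embeddings in this way.

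## 3 Matrices satisfying LQ

We use Sudakov's inequality [20, Section 7.4]: if a set $E$ contains $q$ points at mutual distances at least $t$, then its Gaussian width $w(E)=\mathbb E\sup_{y\in E}\langle g,y\rangle$ is at least $ct\sqrt{\log q}$. In the first two lemmas $\Phi$ is $(\alpha,k)$-regular and $S,T$ are $n\times n$ matrices.

**Lemma 3.1** *Put $m_0=40L/\alpha^2$. If $\|S\|_{HS}^2\ge m_0\|S\|^2$, then $\mathbb Eh(Sg)\ge c_1\alpha\|S\|_{HS}$, where $c_1\in(0,1]$ is absolute.*

*Proof.* Assume $S\ne0$ and put

$$v_j=S^*\phi_j,\qquad\gamma_j=\langle g,v_j\rangle,\qquad b^2=\frac{\alpha^2\|S\|_{HS}^2}{2kL},\qquad M=\sqrt{N/k}.$$

Then $h(Sg)$ is the Euclidean norm of the $k$ largest $|\gamma_j|$, and we must show that $\mathbb Eh(Sg)\ge cb\sqrt{kL}$. By (6), $\sum_j\|v_j\|_2^2\ge2Nb^2$. Hence the set $J=\{j:\|v_j\|_2\ge b\}$ satisfies $\sum_{j\in J}\|v_j\|_2^2\ge Nb^2$. Note that $L=1+2\log M\le2M$.

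Suppose first that $\#J\le4kM$, and let $I$ index the $k$ longest $v_j$. Then

$$\sum_{j\in I}\|v_j\|_2^2\ge\frac{Nb^2}{4M}\ge\frac{kLb^2}8.$$

By Jensen's inequality $\mathbb Eh(Sg)\ge\big(\sum_{j\in I}(\mathbb E|\gamma_j|)^2\big)^{1/2}\ge cb\sqrt{kL}$.

Suppose now that $\#J>4kM$. Fix $i\in J$ and put $u=v_i/\|v_i\|_2$. Call $j$ *close* to $i$ if $\|v_j-v_i\|_2\le b/2$. For such $j$ we have $\langle Su,\phi_j\rangle=\langle u,v_j\rangle\ge b/2$. If $k$ indices were close to $i$, then (7) would give $\sqrt k\,b/2\le h(Su)\le2\|S\|$. This is impossible, because $kb^2\ge20\|S\|^2$ by hypothesis.

Put $q=\lfloor2M\rfloor$. We choose, one element at a time, disjoint sets $J_1,\dots,J_k\subset J$ of size $q$, none containing two close indices. At every step fewer than $kq$ indices have been used, and fewer than $kq$ are close to an element of the current set. Since $2kq<\#J$, the choice can be completed. Sudakov's inequality gives

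$$\mathbb Eh(Sg)\ge k^{-1/2}\sum_{l=1}^k\mathbb E\max_{j\in J_l}\gamma_j\ge cb\sqrt{k\log q}.$$

Finally $q\ge\max(2,M)$, so $\log q\ge L/4$. ∎

Next we show that a Gaussian vector lies close to a multiple of $K$ of comparable Euclidean radius. The two devices used, trace duality and damping of higher Hermite terms, come from the work of T. Figiel, N. Tomczak-Jaegermann and G. Pisier on the $\ell$-norm, see [18].

**Lemma 3.2** *For $0<\varepsilon<1$ there is $A=A(\alpha,\varepsilon)\ge1$ such that $\|T\|_{HS}^2\ge AL\|T\|^2$ implies*

$$\mathbb E\operatorname{dist}^2\big(Tg,\;A\|T\|_{HS}K\big)\le\varepsilon^2\|T\|_{HS}^2,$$

*where the distance is Euclidean.*

*Proof.* Assume $\|T\|_{HS}=1$. Put

$$a=c_1\alpha,\qquad\theta=\sqrt{a\varepsilon}/2,\qquad A=\max\big(1/(a\theta),\;640/(\alpha\varepsilon)^2\big).$$

The hypothesis gives $2\sqrt{m_0}\|T\|\le\varepsilon/2$. We claim that for every $S$

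$$\langle S,T\rangle\le a^{-1}\mathbb Eh(Sg)+\tfrac\varepsilon2\|S\|_{HS}.\tag{9}$$

Let $s_1\ge\dots\ge s_n$ be the singular values of $S$, let $s_{n+1}=0$, and put $t_i=(\sum_{j\ge i}s_j^2)^{1/2}$. Let $i_0\le n+1$ be the first index with $t_i^2\ge m_0s_i^2$. Split the singular value decomposition as $S=S'+S''$, where $S'$ contains the terms with $i<i_0$. For these $i$,

$$t_i-t_{i+1}\ge\frac{s_i^2}{2t_i}\ge\frac{s_i}{2\sqrt{m_0}}.$$

Summing, we obtain

$$\langle S',T\rangle\le\|T\|\sum_{i<i_0}s_i\le2\sqrt{m_0}\|T\|\,\|S\|_{HS}\le\tfrac\varepsilon2\|S\|_{HS}.$$

Lemma 3.1 applies to $S''$, and the vectors $S'g$ and $S''g$ are independent and centred. With Jensen's inequality this gives

$$\langle S'',T\rangle\le\|S''\|_{HS}\le a^{-1}\mathbb Eh(S''g)\le a^{-1}\mathbb Eh(Sg),$$

and (9) follows.

Consider the set of matrices $\mathbb E[F(g)g^*]$, where $F:\mathbb R^n\to a^{-1}K$ is measurable. It is convex, and it is compact because these $F$ form a weakly compact subset of Gaussian $L_2$. Since $\langle S,\mathbb E[F(g)g^*]\rangle=\mathbb E\langle F(g),Sg\rangle$, its support function is $a^{-1}\mathbb Eh(Sg)$. By (9) and separation, there is such an $F$ for which $T_1=\mathbb E[F(g)g^*]$ satisfies $\|T-T_1\|_{HS}\le\varepsilon/2$.

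Replacing $F$ by its odd part preserves $T_1$ and keeps the values in $a^{-1}K$. The Hermite expansion is then $F=F_1+F_3+\cdots$, with $F_1(y)=T_1y$. By Mehler's formula,

$$G(y):=\theta^{-1}\mathbb EF\big(\theta y+\sqrt{1-\theta^2}\,g\big)=T_1y+\sum_{d\ge3}\theta^{d-1}F_d(y).$$

By convexity $G$ takes values in $AK$. The $F_d$ are orthogonal, and $\|F(y)\|_2\le2/a$ by (7). So the last sum has $L_2$ norm at most $2\theta^2/a=\varepsilon/2$. Hence $\mathbb E\|Tg-G(g)\|_2^2\le\varepsilon^2$. ∎

**Lemma 3.3** *Let $U,D_1,D_2$ be as in Theorem 2.4. For $u,v\in\mathcal S$ and $t>0$,*

$$\mathbb P\big(|\langle D_1u,UD_2v\rangle|>\rho+2t\big)\le4e^{-\kappa nt^2/2}.$$

*Proof.* Write $u=u'+u''$, where $u'$ keeps the entries of modulus greater than $(\kappa n)^{-1/2}$. There are at most $\kappa n$ of them. Split $v$ in the same way. The inner product equals

$$\langle D_1u',UD_2v'\rangle+\langle D_1u'',UD_2v\rangle+\langle D_1u',UD_2v''\rangle.$$

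The first term has modulus at most $\rho$. Given $D_2$, the second is a Rademacher sum of variance at most $1/(\kappa n)$. Given $D_1$, so is the third. Hoeffding's inequality finishes the proof. ∎

*Proof of Theorem 2.4.* Put $t=(1-\rho)/5$. Let $\varepsilon$ be chosen below, let $A=A(\alpha,\varepsilon)$ and $\mu=\varepsilon/A$, and assume $n\ge AL$. Let $K_i$ and $h_i$ correspond to $\Phi_i$, and put

$$E_i=\{y\in\mathcal S:h_i(y)\le\mu\}.$$

For $y\in E_i$ we have $\langle g,y\rangle\le A\sqrt n\,\mu+\operatorname{dist}(g,A\sqrt nK_i)$. Lemma 3.2 with $T=I$ therefore gives $w(E_i)\le2\varepsilon\sqrt n$. By Sudakov's inequality, $E_i$ contains a $t$-net with at most $\exp(C'\varepsilon^2n/t^2)$ points, where $C'$ is absolute. Choose $\varepsilon=\varepsilon(\kappa,\rho)$ so that this is at most $\exp(\kappa nt^2/8)$.

Apply Lemma 3.3 to all pairs of net points. With probability at least $1-4e^{-\kappa nt^2/4}$,

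$$|\langle D_1u,UD_2v\rangle|\le\rho+4t<1\quad\text{for all }u\in E_1,\ v\in E_2.$$

Given $y\in\mathcal S$, the vectors $u=D_1y$ and $v=D_2U^*y$ make this inner product equal to $1$. So $h_1(u)>\mu$ or $h_2(v)>\mu$. Since $\Gamma^*y=(\Phi_1^*u,\Phi_2^*v)$, the function $h$ of $\Gamma$ exceeds $\mu$ on $\mathcal S$. Thus the body $K$ of $\Gamma$ contains $\mu\mathcal B_2$, which gives LQ$(\mu,k)$ by (3).

By (4), the second assertion follows once $\Gamma$ has RIP$(2k,1/6)$. Take a $1/4$-net of at most $9^{2k}$ points in the unit sphere of the span of each set of $2k$ columns of $\Phi_i$. For each $i$ this gives at most $e^{6kL}$ points. By Lemma 3.3 with $t=1/100$, all pairs of these points satisfy $|\langle D_1u,UD_2v\rangle|\le0.03$, except with probability

$$4\exp(12kL-\kappa n/20000)\le4e^{-cn}.$$

Passing from the nets to the spheres at most doubles the bound. Hence for $2k$-sparse $x=(x_1,x_2)$, the number $\|\Gamma x\|_2^2$ lies between $0.94$ and $1.06$ times $\|\Phi_1x_1\|_2^2+\|\Phi_2x_2\|_2^2$. Together with RIP$(2k,1/12)$ for the blocks, this gives RIP$(2k,1/6)$. ∎

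## 4 Norm $\|\cdot\|_K$

Lemma 3.2 leaves a remainder of small Euclidean norm. Estimating that remainder by (7) would bring back the factor $\sqrt L$. Instead we compare it with a mixture of smaller Gaussian vectors.

The tool is the Maurey–Pisier inequality [17, Theorem 2.2]. If $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, $\mathbb Ef(g)=0$, and $\tilde g$ is an independent copy of $g$, then

$$\mathbb E\|f(g)\|_K\le\tfrac\pi2\,\mathbb E\|f'(g)\tilde g\|_K.\tag{10}$$

**Theorem 4.1** *Let $\Phi$ be $(\alpha,k)$-regular and let $p>1$. For every matrix $T$ with $n$ rows,*

$$\mathbb E\|Tg\|_K\le C(\alpha,p)\big(\|T\|_{HS}+L^p\|T\|\big).$$

*Proof.* Replacing $T$ by $(TT^*)^{1/2}$, we may consider only $n\times n$ matrices. Put $\beta=1/(2p-1)\in(0,1)$ and

$$\ell(T)=\mathbb E\|Tg\|_K,\qquad\psi(T)=\|T\|_{HS}+(L^p\|T\|)^\beta\|T\|_{HS}^{1-\beta},\qquad Q=\sup_{T\ne0}\frac{\ell(T)}{\psi(T)}.$$

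By (7), $Q$ is finite. Since $\psi(T)\le2\|T\|_{HS}+L^p\|T\|$, it suffices to bound $Q$ in terms of $\alpha$ and $p$. Define $\varepsilon$ by $\varepsilon^{(1-\beta)/2}=1/\pi$, and let $A=A(\alpha,\varepsilon)$ be as in Lemma 3.2.

If $\|T\|_{HS}^2<AL\|T\|^2$, then (7) and the identity $(1+\beta)/2=p\beta$ give

$$\ell(T)\le\frac{\sqrt L}\alpha\|T\|_{HS}\le\frac{\sqrt L}{\alpha}(AL)^{\beta/2}\|T\|^\beta\|T\|_{HS}^{1-\beta}\le\frac{\sqrt A}\alpha\,\psi(T).\tag{11}$$

Otherwise, let $\Pi$ be the Euclidean nearest point map onto $A\|T\|_{HS}K$, and put $f(y)=Ty-\Pi(Ty)$. This map is odd, and $\mathbb E\|f(g)\|_2^2\le\varepsilon^2\|T\|_{HS}^2$ by Lemma 3.2. The nearest point map onto a convex set satisfies $\langle\Pi u-\Pi v,(u-\Pi u)-(v-\Pi v)\rangle\ge0$. Therefore

$$\|f(y)-f(z)\|_2^2\le\langle f(y)-f(z),T(y-z)\rangle.$$

So $f$ is Lipschitz, and at each point of differentiability $\|f'(y)u\|_2^2\le\langle f'(y)u,Tu\rangle$ for all $u$. It follows that $\|f'(y)\|\le\|T\|$ and, on summing over a basis, that $\|f'(y)\|_{HS}^2\le\langle f'(y),T\rangle$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

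$$\mathbb E\|f'(g)\|_{HS}^2\le\mathbb E\langle f'(g),T\rangle=\mathbb E\langle f(g),Tg\rangle\le\varepsilon\|T\|_{HS}^2.$$

By Jensen's inequality, $\mathbb E\psi(f'(g))\le\varepsilon^{(1-\beta)/2}\psi(T)=\psi(T)/\pi$. Now (10) yields

$$\ell(T)\le A\|T\|_{HS}+\tfrac\pi2\,\mathbb E\,\ell(f'(g))\le\big(A+\tfrac Q2\big)\psi(T).\tag{12}$$

From (11) and (12) we conclude that $Q\le\max(\sqrt A/\alpha,\,2A)$. ∎

To pass to other errors we use M. Talagrand's comparison theorem with its tail bound, see [20, Theorems 8.5.5 and 8.6.1]. For subgaussian $\xi$, with probability at least $1-2e^{-t^2}$,

$$\|T\xi\|_K\le C\Big(\mathbb E\|Tg\|_K+t\sup_{\|u\|_2\le1}\|Tu\|_K\Big).\tag{13}$$

*Proof of Theorem 2.5.* By (7), the supremum in (13) is at most $\alpha^{-1}\sqrt L\|T\|$. So (8) follows from (13), Theorem 4.1 and (4).

Now let $L^{2p}\le n$ and take $T=I$, $\xi=g$ and $t=\sqrt{n/L}$. Then $\|g\|_K\le C\sqrt n$ with probability at least $1-2e^{-n/L}$. Also $\|g\|_2\ge\sqrt n/2$ with probability at least $1-e^{-n/4}$. The direction of $g$ is uniform on $\mathcal S$. Hence $\|r\|_K\le2C\|r\|_2$ outside a set of directions of measure at most $3e^{-n/(4L)}$, and (4) gives (1). ∎

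*Proof of Theorem 2.6.* The matrix $\Phi D$ has the same body $K$ and the same RIP constants as $\Phi$. Put $\sigma=\sigma_k^2(x)$. Write $x=x^0+x^1+x^2$, where $x^0$ contains the $k$ entries of largest modulus and $x^1$ the next $k$. Then

$$\|\Phi Dx^1\|_K\le\sigma,\qquad\|x^2\|_2\le\sigma,\qquad\|x^2\|_\infty\le\sigma/\sqrt k.$$

Let $T=\Phi\operatorname{diag}(x^2)$. Then $\Phi Dx^2=T\xi$, where $\xi$ is the vector of signs. For $\|u\|_2\le1$, the vector $\operatorname{diag}(x^2)u$ has $\ell_2$ norm at most $\sigma/\sqrt k$ and $\ell_1$ norm at most $\sigma$. By (3), $\|Tu\|_K\le2\sigma/\sqrt k$, so $\|T\|\le4\sigma/\sqrt k$ by (7). Also $\|T\|_{HS}\le2\sigma$.

Since $L^p\le\sqrt k$, Theorem 4.1 and (13) with $t=\sqrt k$ give $\|\Phi Dx^2\|_K\le C\sigma$ with probability at least $1-2e^{-k}$. It remains to apply (4) to the $k$-sparse signal $x^0$ with the error $r+\Phi D(x^1+x^2)$, and to use $\|x-x^0\|_2=\sigma$. ∎

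## 5 An example

One family of matrices shows the limits of Theorems 2.5 and 2.6. All constants in this section are absolute.

Let $m\le n\le N$ be powers of two, with $m$ and $N/n$ sufficiently large. Let $\Psi$ be an $n\times N$ Gaussian standard matrix. Put $k=\lfloor c_0n/\log(N/n)\rfloor$ with $c_0$ small, and assume $k\ge2$. Then $L\sim\log(N/n)$ and $kL\sim n$. Divide $\{1,\dots,N\}$ into $m$ equal consecutive blocks, and let $W:\mathbb R^N\to\mathbb R^m$ compute the block sums. Put

$$\Phi z=(\Psi z,\;\omega Wz)\in\mathbb R^{n+m},\qquad\omega=\frac1{20\sqrt k}.$$

**Proposition 5.1** *Each of the following holds with probability at least $0.99$.*

*(i) $\Phi$ has RIP$(2k,1/6)$. If $m\le L$, it is also $(\alpha,k)$-regular for an absolute $\alpha$.*

*(ii) Let $y''\in\mathbb R^m$ be fixed, with $\|y''\|_1\ge\frac12\sqrt m\|y''\|_2$. Whenever $\|y'\|_2\le c\|y''\|_1$, the vector $\Delta_1(y',y'')$ has no two entries of opposite sign in the same block.*

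*Proof.* (i) With high probability $\Psi$ has RIP$(2k,1/12)$. For $2k$-sparse $z$ we have $\omega\|Wz\|_2\le\omega\|z\|_1\le\|z\|_2/12$, so $\Phi$ has RIP$(2k,1/6)$.

Let $P$ be the orthogonal projection onto $\ker W$. The usual bounds on Gaussian singular values [19, Corollary 5.35] give, with high probability and for all $y'$,

$$\tfrac12\sqrt{N/n}\,\|y'\|_2\le\|P\Psi^*y'\|_2\le\|\Psi^*y'\|_2\le2\sqrt{N/n}\,\|y'\|_2.$$

For $y=(y',y'')$ we have $P\Phi^*y=P\Psi^*y'$. Hence $\sqrt{N/n}\|y'\|_2\le2\|\Phi^*y\|_2$, and then $\omega\sqrt{N/m}\|y''\|_2=\|\omega W^*y''\|_2\le5\|\Phi^*y\|_2$. For $m\le L$ these inequalities give (6).

(ii) Put $v=y''/\omega$ and divide each block into $n/m$ cells of size $N/n$. Let $Z$ be the convex set of those $z$ whose nonzero entries in block $i$ have the sign of $v_i$, and whose sum over each cell of that block is $v_im/n$. Then

$$w(Z)\ge c'\|v\|_1\sqrt{\log(N/n)},\qquad R:=\max_{z\in Z}\|z\|_2\le\sqrt{m/n}\,\|v\|_2\le\frac{2\|v\|_1}{\sqrt n}.$$

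By Y. Gordon's inequality [8], the random variable $\min_{u\in\mathcal S}\max_{z\in Z}\langle\sqrt n\,\Psi z,u\rangle$ has mean at least $w(Z)-R\sqrt n$. It is an $R$-Lipschitz function of $\sqrt n\,\Psi$. So with probability at least $1-e^{-n/2}$, the set $\Psi(Z)$ contains the centred ball of radius

$$n^{-1/2}\|v\|_1\big(c'\sqrt{\log(N/n)}-4\big)\ge c\|y''\|_1.$$

In that case $\Phi z=(y',y'')$ has a solution in $Z$, whose $\ell_1$ norm is $\|v\|_1$. Every solution satisfies $\|z\|_1\ge\|Wz\|_1=\|v\|_1$, with equality only if no block contains opposite signs. ∎

When (ii) applies, a signal whose first two entries are $t$ and $-t$ is recovered with error at least $|t|$. We draw three conclusions. In each, Fubini's theorem lets us fix a matrix satisfying (i).

1. Take $L/2\le m\le L$, $r=(0,m^{-1/2}(1,\dots,1))$ and $x=t(e_1-e_2)$, with $t$ a small multiple of $\sqrt m$. The error is at least $c\sqrt L\|r\|_2$. So the exceptional set in Theorem 2.5 cannot be removed.

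2. Take the same $m$, assume $L\ge C\sqrt n$, and let $r=g$ and $x=t(e_1-e_2)$, with $t$ a small multiple of $m$. With high probability $\|y''\|_1\ge\frac12\max(m,\sqrt m\|y''\|_2)$ and $\|y'\|_2\le2t+2\sqrt n$. So the error is at least $cL$ with probability at least $0.9$. Thus (8) is false for $p<1$, and (1) fails for most directions when $L/\sqrt n\to\infty$.

3. Let $m\ge Ck$. Let $x$ have its first two entries equal to $t$, one further entry $m^{-1/2}$ in each block, and zeros elsewhere, so that $\sigma_k^2(x)\le1$. With probability $1/2$ the first two signs of $D$ differ, and then $(y',y'')=\Phi Dx$ has $\|y''\|_1=\sqrt m\|y''\|_2=\frac1{20}\sqrt{m/k}$. With high probability $\|y'\|_2\le2\|x\|_2$. Taking $t$ a small multiple of $\sqrt{m/k}$, we get an error of at least $c\sqrt{m/k}$ with probability at least $0.4$. For $m=n$ this is of order $\sqrt L$, so (6) cannot be omitted from Theorem 2.6. For $L/2\le m\le L$ it shows that the conclusion of that theorem fails for regular matrices when $L/\sqrt n\to\infty$.

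We do not know whether Theorem 4.1 holds with $p=1$, or whether Theorem 2.6 extends to $L$ between $n^{1/3}$ and $n^{1/2}$.
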